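# Uniform normal approximation of the maximum likelihood estimator in tame exponential families: a sharp bound on the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the normal approximation of the maximum likelihood estimator (MLE) has an error bound that is free of the unknown parameter. For a full, minimal exponential family there are two possibilities. Either the error over convex sets is $O(n^{-1/2})$ uniformly in the natural parameter, or every estimator with values in the closed parameter space has worst-case distance at least $1/2$ from the efficient normal law, for every $n$. Suppose that the sufficient statistic takes values in a tame set of dimension $t$, as it does when it is given by algebraic, exponential and logarithmic formulas in a $t$-dimensional observation. We prove that, whatever the base measure, the first possibility allows at most $t(t+3)/2$ parameters. The multivariate normal family attains this bound. If $t\ge2$, the support is itself tame and its closed convex hull contains no line, then equality holds only for the convex supports of the normal family, the Bingham family and $t-1$ intermediate families.

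## 1 Introduction

An error bound for the normal approximation of the MLE can be evaluated in practice only if it does not involve the parameter being estimated. Explicit bounds at a given parameter value were obtained by Anastasiou and Reinert (2017), Anastasiou and Ley (2017) and Anastasiou (2018). Stronger metrics were treated by Pinelis and Molzon (2016), Anastasiou and Gaunt (2021), Shao and Zhang (2022) and Cai, Yang and Zhang (2026).

Anastasiou and Gaunt (2020) considered a $d$-dimensional parameter, $t$-dimensional observations and an MLE satisfying

$$q(\hat\theta_n)=\frac1n\sum_{i=1}^n g(X_i).\tag{1.1}$$

For the $\mathrm N(\mu,\sigma^2)$ model, where $t=1$ and $d=2$, they obtained a bound that does not depend on the parameter. We show that this example is already as large as possible. Among full exponential families with tame $g$, no three-parameter model for a scalar observation has a parameter-free bound over convex sets that tends to zero. In general the limit is $d=t(t+3)/2$, the number of parameters of the $t$-variate normal distribution.

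Our setting is as follows. The observations $X_1,\dots,X_n$ are i.i.d. with law $P_\theta$, whose density with respect to a $\sigma$-finite measure $\mu$ is

$$f(x|\theta)=\exp\{\theta\cdot g(x)-\Lambda(\theta)\},\qquad \Lambda(\theta)=\log\int e^{\theta\cdot g}\,d\mu .$$

We assume throughout that $\mathcal N=\{\theta\in\mathbb R^d:\Lambda(\theta)<\infty\}$ has nonempty interior $\Theta$, and that $Y=g(X_1)$ is not concentrated on a hyperplane. The parameter ranges over all of $\Theta$. Write

$$q=\nabla\Lambda,\qquad I=\nabla^2\Lambda,\qquad \|u\|_\theta^2=u^\intercal I(\theta)u .$$

The MLE is the solution of (1.1), when there is one. Let $S$ be the support of $Y$, and let $K$ be its closed convex hull, the convex support. If $\mathcal N$ is open, then $q$ maps $\Theta$ onto the interior of $K$ (Brown, 1986, Theorem 3.6).

Section 2 proves the dichotomy for the worst-case error. Section 3 contains the main result, the bound $d\le t(t+3)/2$. Section 4 treats the case of equality. Section 5 shows that the bound is attained and gives a characterisation of the sufficient statistic of the normal distribution.

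## 2 The parameter-free bound

A *convex parametrisation* is a $C^1$ diffeomorphism $\eta$ of $\Theta$ onto an open convex set $H$. Let $J(\theta)$ be the Fisher information matrix for $\eta$. An estimator $T_n$ of $\eta$ takes values in $\overline H$. It may be undefined for some samples, and it then belongs to no set. With $Z\sim\mathrm N_d(0,I_{d\times d})$, put

$$\Delta(T_n)=\sup_{\theta\in\Theta}\ \sup_{A\text{ convex}}\Big|\mathbb P_\theta\big(\sqrt n\,J(\theta)^{1/2}(T_n-\eta(\theta))\in A\big)-\mathbb P(Z\in A)\Big| .$$

The largest skewness in the family is

$$\kappa=\sup_{\theta\in\Theta,\ u\ne0}\frac{\big|\mathbb E_\theta[u\cdot(Y-q(\theta))]^3\big|}{\|u\|_\theta^3},$$

and we write $\bar\kappa=1+\kappa$.

**Theorem 2.1.**

*(i) If $\mathcal N$ is open and $\kappa<\infty$, then $\Delta(\hat\theta_n)\le C\bar\kappa^3d^2n^{-1/2}$, where $C$ is an absolute constant.*

*(ii) Otherwise $\Delta(T_n)\ge1/2$ for every $n$ and every estimator $T_n$ of $\theta$. Moreover, $\liminf_n\Delta(T_n)>0$ for every convex parametrisation and every sequence of estimators.*

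In case (i) we call the family *uniformly normal*.

**Remark 2.2.** The condition in (i) is self-concordance of $\Lambda$, in the sense of Nesterov and Nemirovskii (1994). Its usefulness for estimation is well known; see Ostrovskii and Bach (2021), and Liu et al. (2024) for a related notion. Bubeck and Eldan (2019) showed that $\kappa\le2$ when $Y$ is log-concave. Part (i) and Lemma 2.3(a) use standard arguments. Part (ii) shows that the condition cannot be avoided by changing the estimator or the convex parametrisation.

Let

$$D(\theta,u)=\Lambda(\theta+u)-\Lambda(\theta)-u\cdot q(\theta)=\log\mathbb E_\theta e^{u\cdot(Y-q(\theta))}.$$

When finite, this is the Kullback–Leibler divergence of $P_\theta$ from $P_{\theta+u}$.

**Lemma 2.3.** *Let $\mathcal N$ be open.*

*(a) If $\kappa<\infty$ and $\|u\|_\theta\le1/\bar\kappa$, then $\|u\|_{\theta+su}\le2\|u\|_\theta$ for $0\le s\le1$, and $D(\theta,u)\le2$.*

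*(b) If $\kappa=\infty$, then for all $a,r>0$ there are $\theta,u$ with $\|u\|_\theta\le r$ and $D(\theta,u)=a$.*

*Proof.* Since $\mathcal N$ is open, Fatou's lemma shows that $s\mapsto D(\theta,su)$ is continuous with values in $[0,\infty]$. On the interval where it is finite, the derivative of $1/\|u\|_{\theta+su}$ is at most $\kappa/2$ in absolute value. Under the hypothesis of (a), this gives $\|u\|_{\theta+su}\le2\|u\|_\theta$, and hence $D(\theta,su)\le2$, for $s\in[0,1]$ in that interval. By continuity the interval contains $[0,1]$.

If (b) failed, continuity would give $D(\theta,\pm u)<a$ whenever $\|u\|_\theta=r$. This would bound all standardised third moments. $\square$

In particular, when $\mathcal N$ is open, $\kappa$ is finite if and only if there is a constant $C$ with

$$\|f(Y)\|_{L^3(P_\theta)}\le C\|f(Y)\|_{L^2(P_\theta)}\quad\text{for all }\theta\text{ and all affine }f.\tag{2.1}$$

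*Proof of Theorem 2.1.* **Step 1: The upper bound.** After an affine change of coordinates we may assume that $\theta=0$, $q(0)=0$ and $I(0)=I_{d\times d}$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal. Lemma 2.3 therefore gives, for $|u|\le1/(8\bar\kappa)$ and $0\le s\le 1$,

$$\Big|\frac{d}{ds}\log\|v\|_{su}^2\Big|\le2\kappa|u| .$$

Hence $\|I(u)-I_{d\times d}\|\le4\bar\kappa|u|\le1/2$ and $|q(u)-u|\le2\bar\kappa|u|^2$. If $|y|\le1/(16\bar\kappa)$, the map $u\mapsto u-q(u)+y$ is a contraction of the ball $|u|\le2|y|$ into itself. Thus $|q^{-1}(y)-y|\le8\bar\kappa|y|^2$.

Put $\xi_i=g(X_i)/\sqrt n$, $W=\sum_i\xi_i$ and $\gamma=\sum_i\mathbb E|\xi_i|^3$. By Lemma 2.3, $\gamma\le C\bar\kappa^3d^{3/2}n^{-1/2}$, and we may assume that $\gamma\le1$. Outside an event of probability at most $16\bar\kappa\sqrt{d/n}$, the MLE exists and

$$|\sqrt n\,\hat\theta_n-W|\le R:=8\bar\kappa|W|^2/\sqrt n .$$

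Theorem 2.1 of Shao and Zhang (2022) states that, if $|T-W|\le R$ and each $R_i$ is independent of $X_i$, then the distance between $T$ and $Z$ over convex sets is at most

$$259\,d^{1/2}\gamma+2\,\mathbb E\big[|W|R\big]+2\sum_i\mathbb E\big[|\xi_i||R-R_i|\big].$$

Take $T=W$ on the exceptional event and $T=\sqrt n\,\hat\theta_n$ elsewhere, and let $R_i=8\bar\kappa|W-\xi_i|^2/\sqrt n$. By Rosenthal's inequality and independence, the last two terms are at most $C\bar\kappa(d^{3/2}+\gamma)/\sqrt n$. This proves (i).

For the remaining steps, let $N_\theta=\mathrm N_d(\eta(\theta),J(\theta)^{-1}/n)$, and let $d_c$ denote the distance over convex sets. Then

$$d_c(N_\theta,N_{\theta'})\le2\Delta(T_n)+d_{TV}(P_\theta^n,P_{\theta'}^n).\tag{2.2}$$

**Step 2: $\mathcal N$ is not open.** Let $\theta_j\in\Theta$ tend along a segment to a point of $\mathcal N\setminus\Theta$. Then $P_{\theta_j}$ converges in total variation. Suppose that $\Delta(T_n)<1/2$. By (2.2), the laws $N_{\theta_j}$ eventually stay within distance $1-c$ of one fixed nondegenerate normal law, for some $c>0$. Testing on slabs shows that their means, covariances and inverse covariances are bounded.

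A subsequence of $\eta(\theta_j)$ therefore converges, necessarily to a point of $\partial H$. Choose an open half-space disjoint from $\overline H$ with this point on its boundary. It never contains $T_n$, but its $N_{\theta_j}$-measure tends to $1/2$. This contradiction proves both assertions of (ii) in this case.

**Step 3: $\mathcal N$ is open, $\kappa=\infty$ and $\eta(\theta)=\theta$.** Fix $n$ and $a>0$. Choose $\theta_j,u_j$ with $D(\theta_j,u_j)=a/n$ and $\|u_j\|_{\theta_j}\to0$. By Taylor's formula, some $\theta_j'$ between $\theta_j$ and $\theta_j+u_j$ has $\|u_j\|^2_{\theta_j'}=2a/n$.

The largest eigenvalue of $I(\theta_j)^{-1}I(\theta'_j)$ thus tends to infinity. Testing on slabs gives $d_c(N_{\theta_j},N_{\theta'_j})\to1$. By Pinsker's inequality, $d_{TV}(P^n_{\theta_j},P^n_{\theta_j'})\le\sqrt{a/2}$. Now apply (2.2) and let $a\to0$.

**Step 4: $\mathcal N$ is open, $\kappa=\infty$ and $\eta$ is arbitrary.** Suppose that $\Delta(T_n)\to0$ along a subsequence, to which we restrict attention. Applying (2.2) with one large value of $n$ shows that, for each $\epsilon>0$, there is $\delta>0$ such that

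$$d_{TV}(P_\theta,P_{\theta'})\le\delta\ \Longrightarrow\ (1-\epsilon)J(\theta)\preceq J(\theta')\preceq(1+\epsilon)J(\theta).\tag{2.3}$$

Choose $\theta_n$ and $\theta_n'=\theta_n+u_n$ with $D(\theta_n,u_n)=1/n$ and $n\|u_n\|^2_{\theta_n}\to0$. Under $\theta_n$, the log-likelihood ratio of the sample has mean $-1$ and variance tending to zero. Consequently, uniformly over events $B$,

$$P^n_{\theta_n'}(B)\ge e^{-1}P^n_{\theta_n}(B)-o(1),\qquad d_{TV}(P^n_{\theta_n},P^n_{\theta'_n})\to1-e^{-1}.\tag{2.4}$$

Put $b_n=\sqrt n\,J(\theta_n)^{1/2}(\eta(\theta'_n)-\eta(\theta_n))$. Since $d_{TV}(P_{\theta_n},P_{\theta_n'})\to0$, (2.3) shows that the ratio of the two information matrices tends to the identity. Apply (2.4) to the event that $T_n$ lies in a half-space. With $\Phi$ the standard normal distribution function, we get

$$\Phi(-r-|b_n|)\ge e^{-1}\Phi(-r)-o(1)\quad\text{for every }r .$$

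For $b>0$ the ratio $\Phi(-r-b)/\Phi(-r)$ tends to zero as $r\to\infty$. Hence $b_n\to0$.

Join $\theta_n$ to $\theta'_n$ by the path $\theta(s)$, $0\le s\le1$, along which $\eta$ is affine. The total variation speed of $P^n_{\theta(s)}$ is at most $\frac12\sqrt n\|\dot\theta(s)\|_{\theta(s)}$. By (2.3) with $\epsilon=1$, this is at most $|b_n|$ as long as $d_{TV}(P_{\theta_n},P_{\theta(s)})\le\delta$. Once $|b_n|<\delta$, that condition persists along the whole path. Thus $d_{TV}(P^n_{\theta_n},P^n_{\theta'_n})\le|b_n|$, contradicting (2.4). $\square$

## 3 The general bound on the number of parameters

We call a set or a map *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers everything built in finitely many steps from polynomials, inequalities, $\exp$, $\log$, real powers and analytic functions restricted to compact boxes. Sets defined from tame sets by first-order formulas, such as closures and images, are tame. We use the following facts.

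- **(T.1)** A tame set is a finite union of tame analytic submanifolds, each of which projects diffeomorphically onto an open subset of a coordinate subspace. Its dimension is the largest of their dimensions, and it is finite if that dimension is zero.
- **(T.2)** If $A\ne\emptyset$ is tame, then $\dim(\overline A\setminus A)<\dim A$.
- **(T.3)** If a tame surjection $A\to B$ has all fibres of dimension at least $j$, then $\dim A\ge\dim B+j$.
- **(T.4)** A Kuratowski limit of affine images of a tame set $A$ is tame and has dimension at most $\dim A$.

For (T.1)–(T.3), see van den Dries and Miller (1994) and van den Dries (1998, Chapter 4). Fact (T.4) is the theorem on Hausdorff limits of definable families (Lion and Speissegger, 2004; van den Dries, 2005), applied after mapping $\mathbb R^d$ semialgebraically onto a ball.

**Theorem 3.1.** *Suppose that the family is uniformly normal and that $g(X_1)$ takes values in a tame set of dimension $t$. Then*

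$$d\le\frac{t(t+3)}2 .$$

**Remark 3.2.**

1. The theorem applies to every tame $g$ on a tame $t$-dimensional sample space, and the base measure is arbitrary. Thus Theorem 2.1(ii) holds for each of the following statistics, with any base measure satisfying our standing assumptions:
   - all monomials of degree at most $p$ on $\mathbb R^t$, for $p\ge3$;
   - the generalised inverse Gaussian statistic $(x,1/x,\log x)$;
   - trigonometric polynomials of order two or more on the circle;
   - the Fisher–Bingham statistic on a sphere.

2. Tameness cannot be replaced by continuity. A measure-preserving Peano curve $g:[0,1]\to[0,1]^d$ makes $Y$ log-concave, so it gives a uniformly normal family for any $d$. The inequality is also not a sufficient condition: the two-parameter gamma family has unbounded skewness.

3. The closest earlier result is geometric. Kuiper (1970) showed that a smooth tight immersion of a closed $t$-manifold spans at most $t(t+3)/2$ dimensions. Our use of the principle that local minima are global comes from his argument. However, our supports need not be tight, smooth, connected or bounded. Moreover, Kuiper's bound fails for tight polyhedral surfaces (Banchoff, 1965), which are tame. We therefore need a different property, one that survives magnification at a singular point.

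Call a nonempty compact set $A\subset\mathbb R^N$ *balanced* if for every $r$ there is a constant $\beta_r$ with the following property. For all affine functions $f_1,\dots,f_r$ that are nonnegative on $A$, and every $p\in\operatorname{conv}A$, some $y\in A$ satisfies

$$\beta_r^{-1}f_i(p)\le f_i(y)\le\beta_rf_i(p),\qquad i=1,\dots,r .\tag{3.1}$$

Affine images of balanced sets are balanced. We first bound the dimension spanned by a balanced set. We then construct such a set from a uniformly normal family.

An affine function $f_0$ *exposes* $x\in A$ if $f_0(x)=0$ and $f_0>0$ on $A\setminus\{x\}$. If $x$ is a point of $A$ farthest from some $c$, then it is exposed by

$$f_0(y)=2(c-x)\cdot(y-x)\ge|y-x|^2,\qquad y\in A.\tag{3.2}$$

Letting $c$ tend to infinity in each direction shows that these *farthest points* have closed convex hull $\operatorname{conv}A$.

**Lemma 3.3.** *Let $A$ be balanced, with more than one point, and let $f_0$ expose $x$.*

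*(a) If an affine function on $A$ has a local minimum at $x$, then this minimum is global. In particular, $x$ is not isolated.*

*(b) The set of minimisers on $A$ of any affine function is balanced.*

*(c) Let $\rho$ be an affine map with $|\rho|\le Cf_0$ on $A$. Let $A'$ be the set of limit points of $\rho(y)/f_0(y)$ as $y\to x$ in $A\setminus\{x\}$. Then $A'$ is balanced and has the same linear span as $\rho(A)$.*

*Proof.* (a) Let $f(x)=0$ and $f\ge0$ on $A\cap\{f_0\le\delta\}$, and suppose that $f$ is negative somewhere on $A$. The maximum $\lambda$ of $-f/f_0$ on $A\cap\{f_0\ge\delta\}$ is positive and is attained at some $x'$. The function $f_1=f+\lambda f_0$ is nonnegative on $A$ and vanishes at $x$ and $x'$.

Choose $p$ between $x$ and $x'$ with $0<f_0(p)<\delta/\beta_2$. Then (3.1) gives $y\in A$ with $f_1(y)=0$ and $0<f_0(y)<\delta$. But $f_1(y)\ge\lambda f_0(y)>0$, a contradiction. For the last assertion, consider $-f_0$.

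(b) Let $A_0$ be the set of minimisers of $f$, with minimum value zero, and let $h_1,\dots,h_r$ be affine and nonnegative on $A_0$. For each $\epsilon>0$, the functions $h_i+\epsilon+C_\epsilon f$ are nonnegative on $A$ if $C_\epsilon$ is large. Apply (3.1) to these functions and $f$ at $p\in\operatorname{conv}A_0$. The resulting point lies in $A_0$. Now let $\epsilon\to0$ and use compactness.

(c) By (a), $A'$ is nonempty, and it is compact. Let $h$ be affine and nonnegative on $A'$. Then $\bar h=f_0\,h(\rho/f_0)$ extends to an affine function vanishing at $x$. For every $\epsilon>0$, the function $\bar h+\epsilon f_0$ has a local minimum at $x$. By (a), $\bar h\ge0$ on $A$. Applying this to $\pm h$, with $h$ linear, proves the assertion about spans.

Now let $h_1,\dots,h_r$ be affine and nonnegative on $A'$. Consider a convex combination $p'=\sum_j\alpha_j\rho(y_j)/f_0(y_j)$, with $y_j\in A\setminus\{x\}$. For small $\lambda>0$, the point

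$$p=x+\lambda\sum_j\alpha_j\frac{y_j-x}{f_0(y_j)}$$

lies in $\operatorname{conv}A$, and it satisfies $f_0(p)=\lambda$ and $\bar h_i(p)=\lambda h_i(p')$. Apply (3.1) to $f_0,\bar h_1,\dots,\bar h_r$ at $p$. The resulting points $y_\lambda$ differ from $x$ and tend to $x$ as $\lambda\to0$. A limit point of $\rho(y_\lambda)/f_0(y_\lambda)$ lies in $A'$ and satisfies (3.1) for the $h_i$ at $p'$, with constant $\beta_{r+1}^2$. Every point of $\operatorname{conv}A'$ is a limit of such points $p'$, so compactness completes the proof. $\square$

**Lemma 3.4.** *Let a balanced set $A$ span $\mathbb R^N$ linearly and lie in a tame cone $\Gamma$ of dimension at most $m$. Let $m_0$ be the least dimension of a tame cone containing the farthest points of $A$. Then*

$$N\le m_0+\frac{m(m-1)}2\le\frac{m(m+1)}2 .$$

*Proof.* We use induction on $m$. If $m_0=0$, then $A=\{0\}$ and $N=0$; this includes the case $m=0$. So assume that $N>m_0\ge1$. Then $A$ has more than one point.

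Let $\Gamma_0$ be a tame cone of dimension $m_0$ containing the farthest points. Consider the origin together with the points near which $\Gamma_0$ is not a $C^2$ manifold of dimension $m_0$. By (T.1) and (T.2), these form a tame cone of smaller dimension. By minimality of $m_0$, some farthest point $x\ne0$ lies outside it.

The tangent space $L$ of $\Gamma_0$ at $x$ is a linear subspace containing $x$. Let $\rho:\mathbb R^N\to\mathbb R^{N-m_0}$ be a linear surjection with kernel $L$, and take $f_0$ from (3.2). For all farthest points $y$,

$$|\rho(y)|\le C|y-x|^2\le Cf_0(y).$$

By convexity, $|\rho|\le Cf_0$ on all of $A$. Lemma 3.3(c) now gives a balanced set $A'$ that spans $\mathbb R^{N-m_0}$.

Consider the map $c\mapsto\rho(c)/|\rho(c)|$ on the unit vectors of $\Gamma\setminus L$. Its graph is tame and has dimension at most $m-1$. Let $\Omega$ be its set of limit values as $c\to x/|x|$. Since $x\in L$, the set $\{x/|x|\}\times\Omega$ lies in the closure of the graph and is disjoint from the graph. By (T.2), $\Omega$ is empty or has dimension at most $m-2$.

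Every nonzero point of $A'$ has its direction in $\Omega$. Thus $A'$ lies in a tame cone of dimension at most $m-1$, and the induction hypothesis gives $N-m_0\le m(m-1)/2$. $\square$

From now on the family is uniformly normal. Let $\mathcal M$ be the weak closure of the laws of $I(\theta)^{-1/2}(Y-q(\theta))$ under $P_\theta$. By Lemma 2.3(a), $\mathcal M$ is compact, and its members have mean zero and identity covariance. Call a random vector *admissible* if it is an affine image of one with law in $\mathcal M$.

**Lemma 3.5.** *If $U\ge0$ is an admissible random variable with mean one, then, with $b=\bar\kappa^2$,*

$$\mathbb P(U\le\epsilon)\le e\,(1+b/\epsilon)^{-1/b},\qquad 0<\epsilon<1.$$

*Proof.* We may assume that $U$ is not constant. It is a weak limit of affine functions $U_j$ of $Y$ under $P_{\theta_j}$, with the same mean and variance. Put $L(s)=\log\mathbb Ee^{-sU}$, and define $L_j$ likewise. Let $s_*$ be the supremum of those $s$ for which $\limsup_jL_j(s)<\infty$. Lemma 2.3(a) gives $s_*>0$. On $[0,s_*)$, uniform integrability shows that $L_j$ and its derivatives converge to those of $L$.

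Suppose that $s_*<\infty$. Since $U\ge0$, the function $L''$ is bounded on $[0,s_*]$. Lemma 2.3(a), applied at a point just below $s_*$, then bounds $L_j$ at a point beyond $s_*$. Hence $s_*=\infty$, and $|L'''|\le\kappa(L'')^{3/2}$ on $[0,\infty)$.

Let $a=-L'(s)$ and $\sigma^2=L''(s)$ be the mean and variance of $U$ under the law tilted by $e^{-sU}$. Under that law, the inequality $(\mathbb EU^2)^2\le\mathbb EU\,\mathbb EU^3$ says that the skewness is at least $\sigma/a-a/\sigma$. Therefore $\sigma\le\bar\kappa a$, that is, $(1/a)'\le b$. Integrating twice gives $\mathbb Ee^{-sU}\le(1+bs)^{-1/b}$. Apply Markov's inequality with $s=1/\epsilon$. $\square$

**Lemma 3.6.** *Let $K_0\subset\mathbb R^N$ be closed and convex with nonempty interior, and let $S_0\subset K_0$. Let $w$ be affine with $w(y)\ge c(1+|y|)$ on $K_0$, where $c>0$. Suppose that every interior point of $K_0$ is the mean of an admissible vector with values in $S_0$. Then*

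$$\hat S_0=\overline{\{(1,y)/w(y):y\in S_0\}}$$

*is balanced and spans $\mathbb R^{N+1}$.*

*Proof.* Define $\hat K_0$ in the same way. It is a compact convex set that spans $\mathbb R^{N+1}$ and lies in a hyperplane missing the origin. Its nonnegative affine functions correspond to the ratios $f/w$, with $f$ affine and nonnegative on $K_0$.

Let $p$ be interior to $K_0$, and let $Y_p$ be the given admissible vector. For each such $f\ne0$, Lemma 3.5 and Markov's inequality show that

$$\mathbb P\big(\beta^{-1}f(p)\le f(Y_p)\le\beta f(p)\big)\to1\quad\text{as }\beta\to\infty,$$

uniformly in $f$ and $p$. A union bound over $f_1,\dots,f_r,w$ gives a point of $S_0$ at which each $f_i/w$ is within a factor $\beta^2$ of its value at $p$. Here $\beta$ depends only on $r$ and $\kappa$.

By compactness, (3.1) can be satisfied by a point of $\hat S_0$ for every $p\in\hat K_0$ and all functions nonnegative on $\hat K_0$. The case $r=1$ shows that every supporting hyperplane of $\hat K_0$ meets $\hat S_0$. Hence $\operatorname{conv}\hat S_0=\hat K_0$, and the lemma follows. $\square$

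If $K$ contains no line, Lemma 3.6 applies directly to $S$ and $K$. In general we add the Legendre transform of $\Lambda$ as a further coordinate and rescale.

*Proof of Theorem 3.1.* **Step 1: A limiting epigraph.** Normalise so that $0\in\Theta$, $\Lambda(0)=0$ and $q(0)=0$. Put

$$\psi(y)=\sup_\theta\{\theta\cdot y-\Lambda(\theta)\}.$$

Then $\psi\ge\psi(0)=0$, and $\psi=\infty$ outside $K$. For $R>0$ the set $\{\psi\le R\}$ is a convex body. By John's theorem there is an affine bijection $A_R$ with $B\subset A_R\{\psi\le R\}\subset dB$, where $B$ is the unit ball. Define

$$K_R=\{(A_Ry,s):\psi(y)\le Rs\}\subset\mathbb R^{d+1}.$$

If $\psi(y)\le Rs$, then $\psi(y/(1+s))\le R$ by convexity. Hence

$$B\times[1,\infty)\ \subset\ K_R\ \subset\ \{(y,s):s\ge0,\ |y|\le3d(1+s)\}.\tag{3.3}$$

Let $\mathcal T$ be the tame set in the statement. Along a sequence $R\to\infty$, the sets $K_R$ and $A_R\mathcal T$ have Kuratowski limits $K_0$ and $\mathcal T_0$. The set $K_0$ is closed and convex and satisfies (3.3). By (T.4), $\mathcal T_0$ is tame and has dimension at most $t$. Put $S_0=K_0\cap(\mathcal T_0\times\mathbb R)$.

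**Step 2: Admissible vectors on $S_0$.** Let $p=(m,s)$ be interior to $K_0$. By convexity, a fixed ball about $p$ lies in $K_R$ for large $R$. Therefore $m_R=A_R^{-1}m$ is interior to $K$, say $m_R=q(\theta_R)$, and

$$Rs-\psi(m_R)\to\infty .$$

Let $W_R=I(\theta_R)^{-1/2}(Y-m_R)$ under $P_{\theta_R}$. Along a subsequence, $W_R$ converges in law to some $W$ with law in $\mathcal M$. For $z\in\mathbb R^d$, write $y=m_R+I(\theta_R)^{1/2}z$, and define

$$\psi_R(z)=\sup_u\big\{-\log\mathbb Ee^{u\cdot(W_R-z)}\big\}=\psi(y)-\psi(m_R)-\theta_R\cdot(y-m_R),$$

$$L_Rz=\big(A_Ry-m,\ \theta_R\cdot(y-m_R)/R\big).$$

The map $L_R$ is linear, and

$$p+L_Rz\in K_R\iff\psi_R(z)\le Rs-\psi(m_R).$$

Let $z$ be interior to the convex support of $W$. By the portmanteau theorem and compactness of the unit sphere,

$$\liminf_R\ \inf_{|u|=1}\mathbb P\big(u\cdot(W_R-z)\ge0\big)>0 .$$

Thus $\psi_R(z)$ is eventually bounded, and $p+L_Rz\in K_R$ for large $R$. This applies to both $z$ and $-z$ when $z$ is small, so (3.3) shows that the maps $L_R$ are bounded.

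Along a further subsequence, $L_R\to L$, and then $p+LW\in K_0$ almost surely. The first $d$ coordinates of $p+L_RW_R$ form the vector $A_RY\in A_R\mathcal T$. Those of $p+LW$ therefore lie in $\mathcal T_0$. So $p+LW$ is an admissible vector on $S_0$ with mean $p$.

**Step 3: Conclusion.** Apply Lemma 3.6 with $w=1+s$, and then delete the last coordinate. We obtain a balanced set that spans $\mathbb R^{d+1}$ and lies in the closure of the cone over $\{1\}\times\mathcal T_0$. This cone is tame and has dimension at most $t+1$. Lemma 3.4 gives $d+1\le(t+1)(t+2)/2$. $\square$

## 4 The case of equality

For $1\le k\le t+1$, let $\mathcal H_k$ be the affine space of symmetric $(t+1)\times(t+1)$ matrices $M$ with $M_{11}+\dots+M_{kk}=1$. It has dimension $t(t+3)/2$. Put

$$\mathcal V_k=\{zz^\intercal:z\in\mathbb R^{t+1},\ z_1^2+\dots+z_k^2=1\}\subset\mathcal H_k .$$

The set $\mathcal V_1$ is the range of the normal sufficient statistic $(x,xx^\intercal)$. The set $\mathcal V_{t+1}$ is the range of the sufficient statistic of the Bingham (1974) family.

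**Theorem 4.1.** *Let $t\ge2$ and $d=t(t+3)/2$. Suppose that the family is uniformly normal, that $S$ is tame of dimension $t$, and that $K$ contains no line. Then, for some $k$, there is an affine identification of $\mathbb R^d$ with $\mathcal H_k$ under which*

$$\mathcal V_k\subset S\qquad\text{and}\qquad K=\{M\in\mathcal H_k:M\succeq0\}.$$

**Remark 4.2.**

1. The condition on $K$ holds if the components of $g$ are bounded below. We do not know whether it, or the tameness of $S$ itself, can be dropped.

2. The restriction $t\ge2$ is needed. For $g(x)=(x,x^4)$ and Lebesgue measure, $\mathcal N$ is open and each $P_\theta$ is log-concave. The comparison of moments of polynomials under log-concave laws (Carbery and Wright, 2001) gives (2.1). Yet $K$ is not bounded by a conic.

3. The base measure cannot be identified. By (2.1), uniform normality survives multiplication of $\mu$ by any function bounded above and away from zero.

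4. Theorem 4.1 is an analogue of the characterisation of the Veronese embedding among smooth tight immersions, due to Kuiper for surfaces and to Little and Pohl (1971) in general. The Hessian argument in Step 1, and the use of sets of minimisers in Step 4, follow ideas of Kuiper (1970). We assume no global smoothness.

*Proof of Theorem 4.1.* Since $K$ contains no line, Lemma 3.6 applies to $S$ and $K$. Let $A=\hat S$. This is a tame balanced set of dimension $t$. It spans $\mathbb R^{d+1}$ and lies in a hyperplane missing the origin. Let $E$ be the space of linear forms on $\mathbb R^{d+1}$, which are the affine functions on that hyperplane. Let $P\subset E$ be the cone of forms that are nonnegative on $A$.

**Step 1: A patch of exposed points.** Lemma 3.4, with $m=t+1$, forces $m_0=t+1$. So the tame set of exposed points of $A$ has dimension $t$. By (T.1) and (T.2), it contains a tame analytic $t$-manifold $U$ that is open in $A$. A coordinate projection identifies $U$ with an open ball in $\mathbb R^t$.

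For $x\in U$, let $E_x$ be the space of those $f\in E$ whose restriction to $U$ has zero value and zero gradient at $x$. It has dimension $d-t=t(t+1)/2$. Put

$$P_x=\{f\in P:f(x)=0\}\subset E_x .$$

By Sard's theorem, almost every $f\in E$ has only nondegenerate critical points on $U$. Any $f$ close to a function exposing a point of $U$ attains its minimum over $A$ in $U$. Hence some $E_x$ contains a function $f$ with positive definite Hessian at $x$. After shrinking $U$, this holds for every $x\in U$.

By Lemma 3.3(a), every such $f$ lies in $P_x$. If $v\in E_x$ has zero Hessian at $x$, then $f+sv\in P_x$ for all real $s$, so $v=0$. By counting dimensions, the Hessian is an isomorphism of $E_x$ onto the symmetric $t\times t$ matrices. It carries $P_x$ onto the positive semidefinite cone. In particular, a member of $E$ that vanishes on a nonempty open subset of $U$ is zero.

It follows that there is a symmetric matrix $F_x$, whose entries span $E_x$, such that

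$$F_x(y)=(y-x)(y-x)^\intercal+O(|y-x|^3)\quad\text{on }U,\qquad P_x=\{\operatorname{tr}(QF_x):Q\succeq0\}.$$

On $A\setminus\{x\}$ the matrix $F_x$ is positive semidefinite, and it is nonzero because $x$ is exposed.

**Step 2: $F_x$ has rank one on $U\setminus\{x\}$.** Fix a unit vector $v\in\mathbb R^t$, and put $f_0=\operatorname{tr}F_x$ and $f=f_0-v^\intercal F_xv$. We claim that $x$ is not an isolated zero of $f$.

Suppose that it is. Take a small closed ball $B$ about $x$ such that $f>0$ on $B\setminus\{x\}$ and $f\ge f_0/2$ on $B\cap(x+v^\perp)$. The hyperplane $x+v^\perp$ divides $B$ into half-balls $B^\pm$. For small $\epsilon>0$, the function $h=f-\epsilon f_0$ is nonnegative on the boundaries of both half-balls. It is negative at $x\pm sv$ for small $s>0$.

Thus $h$ has a local minimum at an interior point $x^+$ of $B^+$. By Lemma 3.3(a) this minimum is global. Let $h^+$ expose $x^+$. For small $\delta>0$, the function $h+\delta h^+$ likewise has a local, and hence global, minimum at an interior point $x^-$ of $B^-$. But

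$$(h+\delta h^+)(x^-)>h(x^-)\ge h(x^+)=(h+\delta h^+)(x^+).$$

This contradiction proves the claim.

At every zero $y\ne x$ of $f$, the matrix $F_x(y)$ has range $\mathbb Rv$. So the map $y\mapsto\operatorname{range}F_x(y)$ sends $\{y\in U:\operatorname{rank}F_x(y)=1\}$ onto $\mathbb{RP}^{t-1}$, with infinite fibres. By (T.3), this set has dimension $t$, and so it has interior points. By analyticity, the $2\times2$ minors of $F_x$ vanish throughout $U$.

**Step 3: Quadratic coordinates.** Take disjoint open balls $V,V'\subset U$. For $x\in V$ we can write $F_x=\xi_x\xi_x^\intercal$ on $V'$, with $\xi_x$ analytic. The components of $\xi_x$ span a $t$-dimensional space $L_x$ of functions on $V'$.

Let $x'\in V\setminus\{x\}$, and let $a\neq0$ lie in the $(t-1)$-dimensional kernel of $F_x(x')$. The function $a^\intercal F_xa$ spans an extreme ray of $P_x$. Since $P_x$ is a face of $P$, the ray is extreme in $P$, and therefore in $P_{x'}$. So the function equals $b^\intercal F_{x'}b$ for some $b$. By analyticity, $a\cdot\xi_x=\pm b\cdot\xi_{x'}$ with a constant sign. Hence

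$$\dim(L_x\cap L_{x'})\ge t-1 .$$

On the other hand, $\bigcap_{x\in V}L_x=\{0\}$. Indeed, the square of a common element is the restriction of a single member of $E$, and that member vanishes at every $x\in V$.

These two facts imply that $L=\sum_{x\in V}L_x$ has dimension $t+1$. To see this, take distinct members $L_1,L_2$ of the family, and put $L_-=L_1\cap L_2$ and $L_+=L_1+L_2$. A member not containing $L_-$ meets $L_1$ and $L_2$ in distinct hyperplanes, so it lies in $L_+$. Since $t\ge2$, we have $L_-\ne\{0\}$, so there is such a member $L_3$. A member containing $L_-$ but not lying in $L_+$ would meet $L_3$ only in $L_-\cap L_3$, whose dimension is less than $t-1$. Thus $L=L_+$.

Next, the spaces $E_x$ with $x\in V$ span $E$. Otherwise some vector $c\ne0$ would lie in $\mathbb Rx+T_xU$ for all $x\in V$, where $T_xU\subset\mathbb R^{d+1}$ is the tangent space. Since $A$ lies in a hyperplane missing the origin, $c-\alpha x$ would be tangent to $V$ for a constant $\alpha$. The integral curves of this vector field are straight. This is impossible, because every point of $V$ is exposed.

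The restrictions of $E$ to $V'$ therefore lie in the span of the products $\ell_i\ell_j$, $i\le j$, where $\ell=(\ell_1,\dots,\ell_{t+1})$ is a basis of $L$. There are $d+1=\dim E$ such products, so they are the restrictions of a basis of $E$.

Use this basis to identify $\mathbb R^{d+1}$ with the symmetric $(t+1)\times(t+1)$ matrices. Each $y\in V'$ becomes $\ell(y)\ell(y)^\intercal$. The map $y\mapsto[\ell(y)]$ is continuous and injective, so its image $O\subset\mathbb{RP}^t$ is open. Lemma 3.3(a), applied at the points of $V'$, gives

$$a^\intercal Ma\ge0\ \text{ for all }M\in A,\quad\text{whenever }a\perp z\text{ for some }[z]\in O.\tag{4.1}$$

The nonzero vectors $a$ allowed in (4.1) form an open set.

**Step 4: Every rank-one direction occurs.** Let $\Pi\subset\mathbb R^{t+1}$ be a two-dimensional subspace containing a line of $O$. Put

$$A_\Pi=\{M\in A:\operatorname{range}M\subset\Pi\}.$$

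Take a basis $(a_i)$ of $\Pi^\perp$. If $M\in A$ and $a_i^\intercal Ma_i=0$, then by (4.1) the quadratic form of $M$ has a local minimum at $a_i$, so $Ma_i=0$. Thus $A_\Pi$ is the set of minimisers of $\sum_ia_i^\intercal Ma_i$, and it is balanced.

Every $M\in A_\Pi$ is positive semidefinite. To see this, choose $[z]\in O$ with $z\notin\Pi$, which is possible as $t\ge2$. For any $b$, there is $a\in b+\Pi^\perp$ with $a\perp z$, and then $b^\intercal Mb=a^\intercal Ma\ge0$.

By (T.3), the planes that are the range of infinitely many members of $A$ form a set of dimension at most $t-1$. The Grassmannian of planes has dimension $2(t-1)>t-1$. So, for a dense set of our planes $\Pi$, the set $A_\Pi$ has only finitely many members of rank two. Fix such a $\Pi$. The members of rank two are isolated in $A_\Pi$, so they are not exposed in it. Hence $A_\Pi$ lies in the closed convex hull of its members of rank one.

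The ranges of those members form a closed subset of the projective line of $\Pi$, and this subset contains an arc. Suppose that it is not the whole line. Choose coordinates on $\Pi$ in which one complementary arc is $\{z_1z_2<0\}$. Then $M_{12}\ge0$ on $A_\Pi$. The zero set of $M_{12}$ in $A_\Pi$ is finite, has at least two points, and is balanced by Lemma 3.3(b). This contradicts Lemma 3.3(a).

Every $z\in\mathbb R^{t+1}$ lies on a plane containing a line of $O$, and these planes form an open set. Since the cone over $A$ is closed, it contains $zz^\intercal$ for every $z$.

**Step 5: The convex support.** Let $\mathcal V$ be the set of positive semidefinite members of $A$ of rank one. By Step 4, it is a copy of $\mathbb{RP}^t$. Each of its points lies in some $A_\Pi$, which is a set of minimisers consisting of positive semidefinite matrices. Each is therefore an extreme point of $\operatorname{conv}A$.

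By (T.2), $A$ coincides with $\mathcal V$ near every point of a dense open subset of $\mathcal V$. By Straszewicz's theorem, extreme points are limits of exposed points, so exposed points are dense in this subset. Apply Lemma 3.3(a) at those points. It gives $a^\intercal Ma\ge0$ on $A$ for a dense set of vectors $a$. Thus every member of $A$ is positive semidefinite.

Finally, the first coordinate of $\mathbb R^{d+1}$ has the form $M\mapsto\operatorname{tr}(QM)$, with $Q\ne0$. It is nonnegative on $A$, so $Q\succeq0$. By a congruence we may take $Q$ diagonal, with $k$ ones followed by zeros. The section of the cone over $A$ by $\mathcal H_k$ is $\{1\}\times S$. This section contains $\mathcal V_k$ and consists of positive semidefinite matrices. The closed convex hull of $\mathcal V_k$ is $\{M\in\mathcal H_k:M\succeq0\}$, which completes the proof. $\square$

## 5 Normally distributed random vectors

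We now check that all $t+1$ cases of Theorem 4.1 occur, so that Theorem 3.1 is sharp for every $t\ge1$. Let $\mu_k$ be the product of surface measure on the unit sphere $\mathbb S^{k-1}$ and Lebesgue measure on $\mathbb R^{t+1-k}$. Take $g(z)=zz^\intercal\in\mathcal H_k$. After identifying $z$ with $-z$, the case $k=1$ is the $t$-variate normal family with unknown mean and covariance.

**Corollary 5.1.** *For $t\ge1$ and $1\le k\le t+1$, this family has $t(t+3)/2$ parameters and satisfies $\Delta(\hat\theta_n)\le C_tn^{-1/2}$, where $C_t$ depends only on $t$.*

*Proof.* Write $z=(w,x)$ with $w\in\mathbb S^{k-1}$. The function $e^{-z^\intercal Mz}$ is integrable exactly when the $x$-block of $M$ is positive definite, so $\mathcal N$ is open. It remains to verify (2.1). The constants below depend only on $t$.

Complete the square in $x$, rescale $x$ and rotate $w$. We may then assume that the density is proportional to $e^{-|\zeta|^2}$, where

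$$\zeta=(Gw,x),\qquad G=\operatorname{diag}(1,\gamma_2,\dots,\gamma_k),\qquad\gamma_i\ge1 .$$

Every affine function of $g(z)$ is a quadratic form $\zeta^\intercal Q\zeta$. We have

$$\int(1+|\zeta|^6)e^{-|\zeta|^2}d\mu_k\le C\int_{\mathbb S^{k-1}}|Gw|^{-k}\,dw=\frac{C'}{\det G}.$$

Put $\zeta'=(\zeta_2,\dots,\zeta_{t+1})$. On the patch $\{w_1>0,\ |\zeta'|\le1/2\}$, we have $|\zeta|^2\le5/4$ and $d\mu_k\ge d\zeta'/\det G$. The normalising integral is therefore of order $1/\det G$. It follows that $\mathbb E|\zeta|^6\le C$ and

$$\mathbb E(\zeta^\intercal Q\zeta)^2\ge c\int_{|\zeta'|\le1/2}(\zeta^\intercal Q\zeta)^2\,d\zeta',\qquad\text{where }\ \zeta_1=\Big(1-\sum_{i=2}^k\gamma_i^{-2}\zeta_i^2\Big)^{1/2}.$$

The last integral is continuous in $Q$ and in $(\gamma_i^{-2})\in[0,1]^{k-1}$. It is positive for symmetric $Q\ne0$, because the cone over the patch has interior points. By compactness it is at least $c\|Q\|^2$. Since $\mathbb E|\zeta^\intercal Q\zeta|^3\le C\|Q\|^3$, we obtain (2.1), and Theorem 2.1(i) applies. $\square$

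For analytic models on Euclidean space, the results combine as follows.

**Corollary 5.2.** *Let $t\ge2$, and let $\mu$ have full support in $\mathbb R^t$. Let $g:\mathbb R^t\to\mathbb R^d$ be tame, analytic, injective and proper, with components bounded below. Suppose that $d\ge t(t+3)/2$ and that the family is uniformly normal. Then $d=t(t+3)/2$, and there is a homeomorphism $\phi$ of $\mathbb R^t$ such that $g$ is affinely equivalent to $(\phi,\phi\phi^\intercal)$.*

*Proof.* The map $g$ is a homeomorphism onto $S=g(\mathbb R^t)$, so Theorems 3.1 and 4.1 apply. By (T.3), $g^{-1}(\mathcal V_k)$ has dimension $t$, and hence has interior points. By analyticity, the $2\times2$ minors of $g$ vanish everywhere, so $S=\mathcal V_k$.

The space $\mathcal V_k$ deformation retracts onto $\mathbb{RP}^{k-1}$, so it is contractible only if $k=1$. Therefore $g=(1,\phi)(1,\phi)^\intercal$, where $\phi$ is a homeomorphism of $\mathbb R^t$. $\square$
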